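# Online Autoregressive Prediction with Missing Data: Minimax Regret in Polynomial Time for Every Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study online prediction of an arbitrary bounded time series in which an arbitrary set of values is missing. The goal is to compete, over $T$ rounds, with the best autoregressive predictor of order $p$ that fills each gap with its own forecasts. Anava, Hazan and Zeevi (2015) introduced this problem under the condition that every window of length $d$ contains $p$ consecutive observations. They obtained regret $2^{O(d)}\sqrt T$ and asked whether the dependence on $d$ can be made polynomial. We determine the optimal dependence: for all $p\ge2$ and $T\ge d\ge3p$, the minimax regret under squared loss is $\Theta(\min\{T,\,p(d+\log T)\})$, even against stable predictors. The main obstacle to attaining this rate efficiently is that the coefficients matter to $\Theta(d)$ bits of precision. We overcome it with an algorithm that, for every fixed $p$, takes $\mathrm{poly}(d,\log T)$ time per round. Furthermore, the exponent of the running time must grow at least linearly in $p$, assuming the hardness of sparse noisy parities. Finally, adding one moving-average coefficient to the benchmark forces linear regret at a constant window length.

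## 1 Introduction

Autoregressive (AR) models are a standard tool for forecasting, and the series to which they are applied are often incomplete. When a past value is unavailable, the usual remedy is to substitute the model's own forecast of it. An online learner would like to perform as well as the best such recursive predictor, without probabilistic assumptions on the values or the gaps.

This goal faces two challenges. The first is nonconvexity. Since forecasts are fed back into the recursion, each prediction is a polynomial of high degree in the coefficients, and online least squares does not apply.

The second is sensitivity. A model that is stable on complete data can become unstable under a pattern of gaps. Exponentially small changes in its coefficients then produce constant changes in its forecasts. A grid that approximates every model therefore has exponential size, already for two coefficients.

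### 1.1 Motivating Example

Consider a sensor modeled by the stable AR(2) recursion with coefficients close to $(0.758,-0.980)$. During an uninterrupted outage, an error in an imputed value decays at rate $0.99$ per round. Suppose instead that one reading in five gets through. As we show in Lemma 2, the error is then multiplied by about $1.029$ every five rounds. It is erased only when two consecutive readings arrive. The difficulty of prediction is thus governed by the time between such resets, even when every individual gap is short.

### 1.2 Problem Statement, Main Results and Contributions

We work in the model of Anava et al. (2015), where $d$ bounds the time needed to look back to $p$ consecutive observations. We ask for the optimal regret and for an efficient way to attain it. We make three contributions.

(i) *The Minimax Regret.* For $p\ge2$, the minimax regret is $\Theta(\min\{T,p(d+\log T)\})$, with absolute constants (Theorem 2). For $p=1$ it is $\Theta(\log T)$, regardless of $d$. The main step is the lower bound $\Omega(\min\{T,pd\})$, in which the gaps force the learner to guess $\Omega(d)$ digits of each of $\Omega(p)$ coefficients.

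(ii) *An Optimal Polynomial-Time Algorithm.* For every fixed $p$, we attain this regret in $\mathrm{poly}(d,\log T)$ time per round (Theorem 1). Exponential weights on a grid gives the same regret by a routine argument, but needs time exponential in $d$. We show how to sample from these weights without enumerating the grid.

(iii) *Limits of the Guarantee.* If $k$-sparse noisy parities on $n$ variables require time $n^{\Omega(k)}$, the exponent of the running time must be $\Omega(p)$ (Theorem 3). Against ARMA(2,1) predictors, sublinear regret is impossible at some constant $d$, whatever the running time (Theorem 4).

### 1.3 Literature Review

The closest work is Anava et al. (2015), who embed the recursive predictors in a linear class of dimension exponential in $d$ and learn it with a kernel method. Their running time is polynomial in all parameters and their regret is $2^{O(d)}\sqrt T$. With complete data, online least squares has regret $O(p\log T)$ (Vovk 2001, Azoury and Warmuth 2001), logarithmic regret is necessary (Singer et al. 2002), and ARMA models are treated by Anava et al. (2013). With missing data, likelihood methods assume a stochastic model (Jones 1980), and their objectives can have several optima (Wallin and Isaksson 2002). Rostamizadeh et al. (2011) study online learning with missing features, where imputations are not carried across rounds.

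On the algorithmic side, we use quantifier elimination (Collins 1975, Basu et al. 2006) and the reduction from sampling to approximate counting of Jerrum et al. (1986). Volumes of semialgebraic sets have been studied by Koiran (1995) and Lairez et al. (2019); we prove the version that we need. The variance term in our analysis of exponential weights is a known device (Audibert 2009, van der Hoeven et al. 2022).

On the lower-bound side, we adapt the binary-search adversary for thresholds (Littlestone 1988), the nested-interval argument of Li and Yorke (1975), and the information argument of Rissanen (1984). Instability caused by switching is classical (Liberzon 2003), and turning a learner into a test against random labels follows Daniely et al. (2014). The additional difficulty here is that the benchmark is charged on every observed round, including the rounds that the adversary uses to steer it.

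## 2 Problem Formulation

### 2.1 Observed Process and Preliminaries

An adversary fixes $X_1,\dots,X_T\in[-1,1]\cup\{*\}$, where $*$ denotes a missing value and $T\ge2$. In round $t$, the learner predicts $\widehat X_t\in[-1,1]$ and then sees $X_t$. It pays $(X_t-\widehat X_t)^2$ if $X_t\ne*$, and nothing otherwise. Rounds $t\le0$ count as observed zeros. The learner knows $p$, $d$ and $T$, and may randomize.

**Assumption 1 (Window Condition).** We have $d\ge3p$, and for every $t$ the interval $[t-d,t-1]$ contains $p$ consecutive observed rounds.

For $\alpha\in[-1,1]^p$, the *forecast* $F_t$ and the *completed value* $Z_t$ are

$$
F_t(\alpha)=\sum_{k=1}^p\alpha_kZ_{t-k}(\alpha),\qquad
Z_t(\alpha)=\begin{cases}X_t,&X_t\ne*,\\ F_t(\alpha),&X_t=*.\end{cases}\tag{1}
$$

We call $\alpha$ *stable* if $\Phi(x)=1-\sum_k\alpha_kx^k$ has no zero in the closed unit disk. Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

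### 2.2 Regret

Let $L_t(\alpha)=\sum_{s\le t:\,X_s\ne*}(X_s-F_s(\alpha))^2$. We define

$$
\mathbf{Regret}=\sum_{t\le T:\,X_t\ne*}(X_t-\widehat X_t)^2-\inf_{\alpha\in[-1,1]^p}L_T(\alpha).
$$

The minimax regret $\mathcal R(p,d,T)$ is the infimum over learners of the largest expected regret on sequences satisfying Assumption 1. We write $\mathcal R_{\rm st}(p,d,T)$ when the benchmark is restricted to stable $\alpha$.

## 3 Characterizing the Benchmark under Missing Data

This section describes how the benchmark depends on its coefficients, and then derives the algorithm. The lemmas are proved in Appendix F.

### 3.1 Polynomial Structure

The recursion (1) cannot reach past $p$ consecutive observations. This bounds both its degree and its sensitivity.

**Lemma 1.** *Under Assumption 1, $F_t$ is a polynomial of degree at most $d$. On $[-1,1]^p$,*

$$|F_t(\alpha)|\le2^d,\qquad |F_t(\alpha)-F_t(\alpha')|\le d2^d\|\alpha-\alpha'\|_\infty .$$

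*Changing each observed value by at most $h$ changes $F_t(\alpha)$ by at most $2^dh$. If $\|\alpha\|_1\le1$ and $\|\alpha'-\alpha\|_1\le s\le1/d$, then $|F_t(\alpha)|\le1$ and $|F_t(\alpha')-F_t(\alpha)|\le2ds$.*

### 3.2 Amplification and Digit Extraction

We next show that exponential sensitivity can occur while the benchmark pays very little for it. Fix

$$
r=0.99,\quad \varphi=3\pi/8,\quad a_1=2r\cos\varphi,\quad a_2=-r^2,\quad g=r^5/\sin\varphi .
$$

Then $a_1\in(0.75,0.76)$ and $g\in(1.029,1.030)$. We call the order-two predictor $(a_1,a_2)$ the *base predictor*. It is *in state $z$* if its latest completed value is $z$ and the preceding one is $0$.

A *word* is a finite string over $[-1,1]\cup\{*\}$. When a word is fed to a predictor in state $z$, its *loss* is the predictor's total loss on it. Its *energy* is $z^2$ plus the sum of the squared completed values.

**Lemma 2.** *There is an absolute constant $C_0$ such that the base predictor has the following properties.*

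*(a) The word $\mathsf A=(*,*,*,0,*)$ takes state $z$ to state $gz$. The loss and energy of its $m$-fold repetition $\mathsf A^m$ are at most $C_0(g^mz)^2$.*

*(b) For every $\varepsilon\in(0,10^{-3}]$, there are $G\in[4,5]$ and words $\mathsf V_{1},\mathsf V_{-1}$ with the same length and missing positions. The word $\mathsf V_y$ begins with $y$ and ends with $(0,*)$. If $|z-\varepsilon y|\le\varepsilon/2$, it takes state $z$ to state $G(z-\varepsilon y)$, with energy at most $C_0$ and loss at most $1-\frac34\varepsilon+C_0\varepsilon^2$.*

Intuitively, the state stores a sequence of signs as digits in base $G$. The word $\mathsf V_y$ tests the leading digit and then shifts it out. The benchmark pays less than $1$ for the whole word. A learner facing a uniformly random $y$ pays at least $1$ in expectation on its first symbol.

To store digits in many coefficients, we place the base predictor on the even lags. For odd $P$ with $5\le P\le p$, call $\alpha$ *$P$-admissible* if $\alpha_2=a_1$, $\alpha_4=a_2$, and all other nonzero coefficients lie at odd lags at most $P$, with total absolute value $s(\alpha)\le10^{-3}$. The *dilation* of a word $(x_1,\dots,x_m)$ is $(0,x_1,\dots,0,x_m)$.

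**Lemma 3.** *Let $\alpha$ be $P$-admissible.*

*(a) The vector $\alpha$ is stable. The coefficients $\Psi_j$ of $1/\Phi$ satisfy $\sum_j|\Psi_j|\,1.001^{j/P}\le140$. Moreover, $L_t(\alpha)\le9\sum_{s\le t}Z_s^2$.*

*(b) Suppose that $Z_{t_0}=z$, that the preceding $P-1$ completed values vanish, and that the dilation of a word $\mathsf W$ follows. The completed values and losses at the symbols of $\mathsf W$ equal those of the base predictor started in state $z$. The inserted zeros cost at most $s(\alpha)^2$ times the energy of $\mathsf W$.*

### 3.3 Sampling from Exponential Weights

Let $D$ be the least integer with $h:=2^{1-D}\le1/(4Td4^d)$, so that $D=O(d+\log T)$. Define

$$
\mathcal G=\{-1+jh:0\le j<2^D\}^p,\qquad \mu_t(\alpha)\propto e^{-\eta L_{t-1}(\alpha)}\ \ (\alpha\in\mathcal G),\qquad \eta=1/32 .
$$

By Lemma 1, each $L_t$ varies by at most $1$ on a grid cube of side $h$. The distribution $\mu_t$ may concentrate on an exponentially thin, curved and disconnected set. To sample it, we approximate volumes with small relative error. In the next lemma, polynomials are encoded by their full coefficient lists.

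**Lemma 4.** *Fix $p$. Given a Boolean combination of rational polynomial inequalities defining $S\subseteq[-1,1]^p$, and $\delta,\tau\in(0,1)$, one can compute a rational $v$ with*

$$(1-\delta)\operatorname{vol}(S)-\tau\le v\le\operatorname{vol}(S)$$

*in time polynomial in the input length, $1/\delta$ and $\log(1/\tau)$.*

The whole past enters $\mu_t$ through the single polynomial $L_{t-1}$, whose degree is at most $2d$. This leads to a running time that is polylogarithmic in $T$.

**Lemma 5.** *Fix $p$, and suppose that the observed values are multiples of $h$. Given $L_{t-1}$, one can sample within total variation $1/T$ of $\mu_t$ using $\mathrm{poly}(d,\log T)$ bit operations.*

### 3.4 Full Algorithm

Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

> **Algorithm 1.** Set $L_0=0$. In each round $t$:
>
> 1. Expand the polynomial $F_t$ by (1), starting from the latest $p$ consecutive observations.
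> 2. Draw $\alpha',\alpha''$ independently with the sampler of Lemma 5.
> 3. Predict $\widehat X_t=\frac12\big(\operatorname{clip}F_t(\alpha')+\operatorname{clip}F_t(\alpha'')\big)$.
> 4. If $X_t\ne*$, round it to the nearest multiple of $h$, store the rounded value, and set $L_t=L_{t-1}+(X_t-F_t)^2$. Otherwise set $L_t=L_{t-1}$.

## 4 Theoretical Results

We first bound the regret of Algorithm 1 and show that the bound is optimal. We then relax, in turn, the fixed order and the autoregressive form of the benchmark.

### 4.1 Regret of the Algorithm

**Theorem 1 (Upper Bound).** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb E[\mathbf{Regret}]\le Cp(d+\log T).$$

*Against every $\alpha$ with $\|\alpha\|_1\le1$, its expected regret is also at most $Cp\log(dT)$. For every fixed $p$, it uses $\mathrm{poly}(d,\log T)$ bit operations per round.*

**Corollary 1 (Random Gaps).** *Suppose that each value of an arbitrary sequence in $[-1,1]$ is observed independently with known probability $\lambda>0$. Then expected regret $Cp^2\lambda^{-p}\log T$ is attainable. For fixed $p$ and $\lambda$, the time per round is polylogarithmic in $T$.*

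Both proofs are in Appendix B.

**Practical insight.** Random gaps lead to a window of order $\log T$. A factor exponential in $d$ then becomes a power of $T$ and can make a regret bound vacuous. Linear dependence on $d$ preserves the logarithmic regret available with complete data.

### 4.2 The Minimax Regret

**Theorem 2 (Minimax Rate).** *For all $p\ge2$ and $T\ge d\ge3p$,*

$$
c\min\{T,\,p(d+\log T)\}\le\mathcal R_{\rm st}(p,d,T)\le\mathcal R(p,d,T)\le C\min\{T,\,p(d+\log T)\}.
$$

*For $p=1$ and $T\ge d\ge3$, both minimax regrets are $\Theta(\log T)$.*

The proof is in Appendix C. The missing positions in the lower bound are deterministic, so it holds even if they are announced in advance.

**Practical insight.** For $p\ge2$, the average regret can vanish exactly when $pd=o(T)$. Short gaps alone do not help. In our order-two construction every gap has bounded length, yet the regret is linear when $d=T$.

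### 4.3 Relaxing the Fixed Order

The exponent of the running time in Theorem 1 depends on $p$. We give evidence that it must. In the *$k$-sparse noisy parity problem* with noise rate $\nu\in(0,1/2)$, one receives independent examples $(x,y)$ with $x$ uniform on $\{\pm1\}^n$. Either $y$ is an independent uniform sign, or it is the product of $k$ fixed unknown coordinates of $x$, flipped with probability $\nu$. The task is to decide which case holds, with error probability at most $1/3$.

**Theorem 3 (Dependence on the Order).** *Fix $k\ge1$, $\nu\in(0,1/2)$, $\kappa\ge1$ and $p\ge100k+701$. Suppose that a learner has expected regret $O(d\sqrt T)$ against stable predictors of order $p$, and total running time $O((dT)^\kappa)$, for all $T\ge d\ge3p$. Then the $k$-sparse noisy parity problem can be solved in time $O(n^{15\kappa})$.*

The proof is in Appendix D. The best known algorithms for sparse noisy parities take time $n^{\Theta(k)}$ (Valiant 2015, Chen et al. 2025). If time $n^{\Omega(k)}$ is necessary, then $\kappa=\Omega(p)$.

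### 4.4 Relaxing the Autoregressive Structure

The recursive ARMA(2,1) predictor replaces the forecast in (1) by

$$
F_t=\alpha_1Z_{t-1}+\alpha_2Z_{t-2}+\beta(Z_{t-1}-F_{t-1}),\qquad F_0=0.\tag{2}
$$

Its residual on a missing round is zero. On observed rounds, the residual carries information through what would otherwise be a reset.

**Theorem 4 (One Moving-Average Term).** *There is an absolute constant $d_1$ such that, under Assumption 1 with $p=2$ and $d=d_1$, every learner has worst-case expected regret at least $cT-C$ against the predictors (2) with stable $\alpha\in[-1,1]^2$ and $|\beta|\le1/2$.*

The proof is in Appendix E.

## 5 Conclusion

We have determined the minimax regret of online AR prediction with missing data, up to absolute constants. For $p\ge2$, missing values add a term of order $pd$ to the regret $p\log T$ of complete data, until the trivial bound $T$ is reached. The rate is attained in polynomial time for every fixed order.

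Two questions remain. First, Algorithm 1 eliminates quantifiers repeatedly, so its exponent grows much faster than the conditional lower bound $\Omega(p)$, and we do not claim that it is practical. Whether time $(dT)^{O(p)}$ suffices is open. Second, Theorem 4 shows that ARMA models need a stronger condition than Assumption 1, and it would be useful to identify the weakest one.

## Appendix A. Organization of the Appendix

Appendix B proves Theorem 1 and Corollary 1. Appendices C, D and E prove Theorems 2, 3 and 4. Appendix F proves Lemmas 1–5.

The lower bounds use the following construction. A *block* is a word of length $d$ in which every symbol after the first $\lfloor d/3\rfloor$ is an observed zero. Any concatenation of blocks, followed by observed zeros, satisfies Assumption 1. Indeed, at position $j\le\lfloor d/3\rfloor+p$ of a block, the $p$ zeros preceding the block lie within distance $j+p-1\le d$. At later positions, the preceding $p$ rounds are observed. Every AR predictor enters each block with its last $p$ completed values equal to zero, so blocks can be analyzed separately.

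## Appendix B. Proof of Theorem 1 and Corollary 1

**Step 1: One round.** By Lemma 1 and the choice of $h$, rounding changes the learner's total loss and each $L_T(\alpha)$ by at most $1$. Replacing the sampler by exact sampling changes the expected total loss by at most $8$. We may therefore analyze exact sampling on the rounded sequence.

Fix an observed round. For $\alpha\sim\mu_t$, let $f=\operatorname{clip}F_t(\alpha)$ have mean $\bar f$ and variance $V$, and put $\ell=(X_t-f)^2$. The learner's expected loss is

$$(X_t-\bar f)^2+V/2=\mathbb E\ell-V/2.$$

Since $\ell\in[0,4]$ is a $4$-Lipschitz function of $f$, its variance is at most $16V$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\log\mathbb Ee^{-\eta\ell}\le-\eta\mathbb E\ell+16\eta^2V=-\eta(\mathbb E\ell-V/2).$$

Let $W_t=\sum_{\alpha\in\mathcal G}e^{-\eta L_t(\alpha)}$. Clipping does not increase the loss, so $W_t/W_{t-1}\le\mathbb Ee^{-\eta\ell}$.

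**Step 2: Summation.** It follows that, for every nonempty $\mathcal H\subseteq\mathcal G$, the expected total loss is at most

$$
32\log(W_0/W_T)\le\max_{\alpha'\in\mathcal H}L_T(\alpha')+32\log(|\mathcal G|/|\mathcal H|).
$$

Taking one grid point within distance $h$ of $\alpha$ gives regret at most $1+32pD\log2$.

If $\|\alpha\|_1\le1$, take all grid points within $\ell_\infty$ distance $1/(2pdT)$ of $\alpha$. They form at least a fraction $(8pdT)^{-p}$ of $\mathcal G$. By Lemma 1, each has loss at most $L_T(\alpha)+5$. Since $p\le d$, the second bound follows.

**Step 3: Running time.** The polynomials $F_t$ and $L_t$ have at most $(2d+1)^p$ coefficients, each with $O(d+\log T)$ bits. Expanding $F_t$ takes at most $d$ applications of (1). Lemma 5 completes the proof of Theorem 1.

For Corollary 1, use $d=p\lceil3\lambda^{-p}\log T\rceil$, and predict zero from the first violation of Assumption 1 onward. Each window contains $d/p$ disjoint stretches of length $p$. A violation therefore has probability at most $T(1-\lambda^p)^{d/p}\le T^{-2}$, and it costs at most $4T$. ∎

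## Appendix C. Proof of Theorem 2

The upper bounds follow from Theorem 1 and the fact that predicting zero has regret at most $T$. For $p=1$, every benchmark satisfies $\|\alpha\|_1\le1$.

For the lower bounds, it suffices to exhibit a distribution over sequences on which every learner has large expected regret. We fix a sufficiently small absolute constant $\varepsilon$; the constants multiplying $\varepsilon^2$ below do not depend on it. Let $G$ and $\mathsf V_y$ be as in Lemma 2(b), and let $\ell_0$ be the length of $\mathsf V_y$. If $y$ is a uniform sign independent of the past, the learner's expected loss on $\mathsf V_y$ is at least $1$.

**Step 1: Large orders.** Let $P$ be the largest odd integer at most $p/5$. Let $m_0$ be the least integer with $b:=g^{-m_0}\le\varepsilon/P$. Put

$$J=\lfloor d/(12\ell_0)\rfloor,\qquad B=\min\{(P-1)/2,\ \lfloor T/d\rfloor\}.$$

Since $m_0=O(\log p)$, there is an absolute $p_0$ such that $p\ge p_0$ implies $P\ge5$, $J\ge1$ and $2P+20m_0\le p/2\le d/6$.

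We use one block for each $k\in\{1,3,\dots,2B-1\}$, with fresh uniform signs $y_1,\dots,y_J$. Its first symbol is $\varepsilon$. Positions $1+k$ and $1+k+P$ are missing, and all other positions up to $1+k+P$ are zeros. The block continues with the dilation of

$$\mathsf A^{2m_0}\,\mathsf V_{y_1}\cdots\mathsf V_{y_J},$$

followed by zeros. The part before these final zeros has length at most $2P+20m_0+2J\ell_0\le d/3$. All rounds after the $B$ blocks are observed zeros.

For the block indexed by $k$, define

$$\rho_j=\sum_{i=j}^JG^{j-i}y_i,\qquad \alpha_k=b\rho_1 .$$

Then $|\rho_j-y_j|\le1/3$, $\rho_{j+1}=G(\rho_j-y_j)$ and $\rho_{J+1}=0$. Set $\alpha_2=a_1$, $\alpha_4=a_2$, $\alpha_P=b$, and all remaining coefficients to zero. We have $s(\alpha)\le bP\le\varepsilon$, so $\alpha$ is $P$-admissible and hence stable.

In block $k$, the first two imputed values are $\varepsilon b\rho_1$ and $\varepsilon b^2\rho_1$, and Lemma 3(b) applies from the second one. The word $\mathsf A^{2m_0}$ brings the state to $\varepsilon\rho_1$. Each $\mathsf V_{y_j}$ then takes $\varepsilon\rho_j$ to $\varepsilon\rho_{j+1}$, so the final state is zero.

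By Lemmas 2(a) and 3(a), the initial segment and $\mathsf A^{2m_0}$ cost at most $C\varepsilon^2$. The inserted zeros cost at most $C\varepsilon^2J$. This bound also covers the final zeros, which we regard as part of a dilated word of zeros. The benchmark's loss on the block is therefore at most

$$J\big(1-\tfrac34\varepsilon+C\varepsilon^2\big)\le J(1-\varepsilon/2).$$

The learner's expected loss on the block is at least $J$. Hence the expected regret is at least $BJ\varepsilon/2\ge c\min\{T,pd\}$.

**Step 2: Small orders.** Suppose that $2\le p<p_0$. We use the order-two predictor $(a_1+\theta,a_2)$. For use in Appendix E, we also allow a coefficient $\beta$ as in (2). After any word ending in $(0,*)$ the residual is zero, so the predictor is again described by a single state $z$.

For $(\theta,\beta)$ in a fixed neighborhood of zero, the AR coefficients are stable and lie in $[-1,1]^2$, and $\mathsf A$ multiplies the state by at least $1.02$. In this neighborhood, the loss of $\mathsf A^m$ is at most $C$ times the square of the final state, by summing a geometric series.

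By Lemma 2(b) and compactness, there is $\delta>0$ such that $|\theta|,|\beta|\le\delta$ lies in this neighborhood and implies the following for both signs $y$:

* **(P1)** From any state $z$ with $|z-\varepsilon y|\le\varepsilon/2$, the loss of $\mathsf V_y$ is at most $1-0.6\varepsilon$.
* **(P2)** The word $\mathsf V_y$ takes $\varepsilon y+\varepsilon/2$ to a state at least $3\varepsilon/2$, and $\varepsilon y-\varepsilon/2$ to a state at most $-3\varepsilon/2$.

Now set $\beta=0$. The word $(a_1,r^2,*,0,*)$ has imputed values $r^2\theta$ and $-r^4\theta$. Append $\mathsf A^m$, where $r^4\delta\,1.02^m\ge2\varepsilon$, and call the result $\mathsf U$. At $\theta=\pm\delta$, the states after $\mathsf U$ have opposite signs and magnitude at least $2\varepsilon$.

Feed $\mathsf U\mathsf V_{y_1}\cdots\mathsf V_{y_J}$ with uniform signs. Let $z_j(\theta)$ be the state before $\mathsf V_{y_j}$, and let $z_{J+1}(\theta)$ be the final state. These functions are continuous. We construct closed intervals $[-\delta,\delta]=I_1\supseteq\dots\supseteq I_{J+1}$ such that

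$$
z_j(I_j)\supseteq[-3\varepsilon/2,\,3\varepsilon/2],\qquad z_j(I_{j+1})=[\varepsilon y_j-\varepsilon/2,\ \varepsilon y_j+\varepsilon/2].
$$

The first relation holds for $j=1$. Given it for $j$, continuity provides a subinterval $I_{j+1}$ satisfying the second. Then (P2) and the intermediate value theorem give the first relation for $j+1$.

Choose $\theta\in I_{J+1}$ with $z_{J+1}(\theta)=0$. By (P1), this benchmark has loss at most $C+J(1-0.6\varepsilon)$, and subsequent zeros cost nothing. Taking the largest $J$ that fits in one block gives expected regret at least $cd-C$. Since $p<p_0$, this is at least $cpd$ once $d$ exceeds an absolute constant $d_0$.

For $d\le d_0$, and also for $p=1$, let $X_1,X_2$ be independent signs followed by zeros. The predictor with $\alpha_1=X_1X_2/2$ and no other nonzero coefficient has loss $3/2$. The learner's expected loss is at least $2$, so the regret is at least $1/2$. Together with Step 1, we obtain

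$$
\mathcal R_{\rm st}(p,d,T)\ge c\min\{T,pd\}\qquad\text{for all }p\ge2.\tag{3}
$$

**Step 3: Long horizons.** Let nothing be missing, and draw $\alpha$ uniformly from $[-\frac1{2p},\frac1{2p}]^p$. Such an $\alpha$ is stable. Draw $X_t\in\{\pm1\}$ with conditional mean $F_t(\alpha)\in[-\frac12,\frac12]$.

The KL divergence between signs with means $u,v\in[-\frac12,\frac12]$ is at most their $\chi^2$ divergence $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$. With $\bar F_t=\mathbb E[F_t\mid X_1,\dots,X_{t-1}]$, the chain rule gives

$$
\mathbb E[\mathbf{Regret}]\ge\sum_t\mathbb E(F_t-\bar F_t)^2\ge\tfrac34\,I(\alpha;X_1,\dots,X_T).
$$

To bound the mutual information, split the rounds into $N=\lfloor T/(p+1)\rfloor$ segments of length $p+1$. Fix $\alpha$ and a pattern $x\in\{\pm1\}^p$. Let $N_x$ count the segments that begin with $x$, and let $m_x$ be the conditional mean of the symbol following $x$. Let $\widehat m_x$ be the average last symbol of these segments, or zero if $N_x=0$.

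Given the past, each segment begins with $x$ with probability at least $4^{-p}$. Chebyshev's inequality for martingales gives $\Pr(N_x<N4^{-p}/2)\le16^p/N$. Moreover, $N_x(\widehat m_x-m_x)$ is a sum of martingale differences with second moment at most $N$. Hence

$$\mathbb E(\widehat m_x-m_x)^2\le8\cdot16^p/N.$$

Each $\alpha_k$ is half the difference of two values $m_x$, so it has an estimator satisfying the same bound. Since the Gaussian maximizes entropy for a given second moment,

$$
I(\alpha;X_1,\dots,X_T)\ge-p\log p-\frac p2\log\frac{16\pi e\,16^p}{N}\ge\frac p2\log T-Cp^2 .
$$

Thus $\mathcal R_{\rm st}\ge\frac14p\log T$ whenever $\log T\ge C_1p$, for an absolute constant $C_1$.

**Step 4: Combined bound.** Let $p\ge2$. If $\log T\le C_1d$, then (3) proves the claim. Otherwise Step 3 does. For $p=1$, combine Step 3 with the bound $1/2$ from Step 2. ∎

## Appendix D. Proof of Theorem 3

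Constants in this appendix may depend on $k$, $p$, $\nu$ and the learner. Let $i_1,\dots,i_k$ be the unknown coordinates, and write $\chi(x)=\prod_jx_{i_j}$.

**Step 1: A two-register program.** For $x\in\{\pm1\}^n$, the polynomial

$$
Q_x(\zeta)=\sum_{i=1}^nx_i(-1)^{n-i}\binom{n-1}{i-1}\prod_{l\in[n]\setminus\{i\}}(\zeta-l)
$$

satisfies $Q_x(i)=(n-1)!\,x_i$. Its coefficients are integers with $O(n\log n)$ bits.

Consider the following $K=k+6$ linear instructions on registers $(v,u)$: do nothing; double $u$; halve $u$; add $u$ to $v$; subtract $u$ from $v$; replace $(v,u)$ by $(0,v)$; and, for each $j\le k$, multiply $v$ by $i_j$. Their matrices $M_1,\dots,M_K$ have entries bounded by $n$.

An integer multiple of $u$ can be added to $v$ one binary digit at a time, after which halvings restore $u$. Horner's rule therefore takes $(0,u)$ to $(0,Q_x(i_j)u)$. Doing this for $j=1,\dots,k$ takes $(0,1)$ to $(0,\Lambda\chi(x))$, where $\Lambda=((n-1)!)^k$. The sequence of instruction indices depends only on $x$. By padding, its length is the same number $q=O(n^2\log n)$ for every $x$.

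**Step 2: Encoding the program by gaps.** Put

$$P=100K+101\le p,\qquad b=10^{-3}/(4Kn+3),\qquad h_\sigma=P-40(\sigma+1)\quad(0\le\sigma\le K).$$

Let $(e_1,e_2)=(0,8)$ and $(o_1,o_2)=(0,16)$. For $i,j\in\{1,2\}$ and $1\le\sigma\le K$, set

$$
\alpha_{h_\sigma+o_i-e_j}=bM_\sigma(i,j),\qquad \alpha_{h_0+e_i-o_j}=b\,\mathbb I[i=j],\qquad \alpha_P=b.
$$

These lags are distinct, odd and contained in $(P/2,P]$. With $\alpha_2=a_1$, $\alpha_4=a_2$ and zeros elsewhere, $\alpha$ is $P$-admissible.

We encode an example $(x,y)$ using layers $0,\dots,2q$ of two rounds each. Layer $l$ occupies rounds $\tau_l+e_1,\tau_l+e_2$ when $l$ is even, and $\tau_l+o_1,\tau_l+o_2$ when $l$ is odd. We take $\tau_0=1$. If the $l$-th instruction has index $\sigma$, then $\tau_{2l-1}=\tau_{2l-2}+h_\sigma$ and $\tau_{2l}=\tau_{2l-1}+h_0$.

Layer $0$ is observed and has values $(0,\varepsilon_1)$, for a small rational constant $\varepsilon_1>0$. The other layers are missing, and so is round $t_0=\tau_{2q}+e_2+P$. All other rounds up to $t_0$ are zeros.

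Lags $8$ and $16$ have coefficient zero, and nonadjacent layers are more than $P$ rounds apart. Each pair of layers therefore applies $b^2M_\sigma$ to the registers, which gives

$$Z_{t_0}=\varepsilon_1b^{2q+1}\Lambda\chi(x).$$

The $\ell_1$ norm of each layer is at most $10^{-3}$ times that of the preceding one. In particular, $b^{2q+1}\Lambda\le1$. Choose $m=O(q\log n)$ with $g^mb^{2q+1}\Lambda\in[1/2,1]$. Continue with the dilation of $\mathsf A^m(y)$, then $W$ missing rounds, and then zeros. Here $W$ is a constant chosen below. The resulting word is a block for some $d=\Theta(n^3)$, and it does not depend on $i_1,\dots,i_k$.

**Step 3: Loss of the benchmark.** By Lemmas 2 and 3, the forecast of the label $y$ is $a_1a\chi(x)$, where $a\in[\varepsilon_1/2,\varepsilon_1]$ is the same for all examples. The loss before the label is at most $C\varepsilon_1^2$.

The residual sequence $\xi=\Phi*Z$ vanishes on missing rounds. Up to the label it has $\ell_2$ norm at most $2$, for small $\varepsilon_1$. Since $Z=\Psi*\xi$, the last $P$ values of the waiting period have $\ell_2$ norm at most

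$$2\sum_{j>W-P}|\Psi_j|\le280\cdot1.001^{1-W/P}.$$

Choose $W\ge P$ so that this is at most $\varepsilon_1$. The final zeros then cost at most $C\varepsilon_1^2$. The benchmark's loss on the block is thus at most $1-2a_1a\,y\chi(x)+C\varepsilon_1^2$, with $C$ independent of $\varepsilon_1$.

**Step 4: The test.** Run the learner on the blocks of $N$ examples. Let $S\in[-1,1]$ be the average of $y\widehat X$ over the $N$ label rounds. The learner's total loss is at least $N(1-2S)$.

Put $\gamma=(1-2\nu)/2$ and $\lambda=\gamma\varepsilon_1/2$. In the parity case, the average of $y\chi(x)$ is at least $\gamma$ with probability $1-e^{-\Omega(N)}$. For such examples and small $\varepsilon_1$, the benchmark's loss is at most $N(1-\lambda)$. Take $N=\lceil Cd^3\rceil$ with $C$ large enough that the regret bound $O(d\sqrt{Nd})$ is at most $N\lambda/2$. Over the learner's randomness, $\mathbb ES\ge\lambda/4$, and hence $\Pr(S\ge\lambda/8)\ge\lambda/8$.

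For independent labels, Azuma's inequality gives $\Pr(S\ge\lambda/8)\le e^{-N\lambda^2/128}$. We therefore run the learner $O(1/\lambda)$ times and report a parity if some run has $S\ge\lambda/8$. Since $dT=Nd^2=O(n^{15})$, the total time is $O(n^{15\kappa})$. ∎

## Appendix E. Proof of Theorem 4

We use $\delta$ and $\mathsf U$ from Step 2 of Appendix C. Fix $\beta\in(0,\min\{\delta,1/2\}]$ so small that the states after $\mathsf U$ at $\theta=\pm\delta$ still have opposite signs and magnitude at least $3\varepsilon/2$.

From state $z$, the forecasts (2) on the word $(0,0,*)$ are

$$\alpha_1z,\qquad -(r^2+\beta\alpha_1)z,\qquad \beta(r^2+\beta\alpha_1)z,$$

where $\alpha_1=a_1+\theta>0$. Let $\mathsf R=(0,0,*)\mathsf A^{m'}$, where $\beta r^2\,1.02^{m'}\ge1$. For every $|\theta|\le\delta$, this word multiplies the state by a factor at least $1$. Its loss is at most $C$ times the square of its final state, with $C$ independent of $\varepsilon$ and $\beta$.

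The word $\mathsf V_y\mathsf R$ therefore satisfies (P2). Apply the nested-interval argument to

$$\mathsf U\,(\mathsf V_{y_1}\mathsf R)\cdots(\mathsf V_{y_J}\mathsf R).$$

It yields a $\theta$ with $|z_j-\varepsilon y_j|\le\varepsilon/2$ for all $j\le J$ and $z_{J+1}=0$. For this $\theta$, each factor $\mathsf V_{y_j}\mathsf R$ costs at most $1-0.6\varepsilon+C\varepsilon^2\le1-\varepsilon/2$. Subsequent zeros cost nothing.

All these words have constant length, and $\mathsf R$ contains two consecutive observations. Assumption 1 thus holds with an absolute constant $d_1$. Taking the largest $J$ that fits in $T$ rounds gives expected regret at least $J\varepsilon/2-C\ge cT-C$. ∎

## Appendix F. Proof of Lemmas

### F.1 Proof of Lemma 1

Unrolling (1) writes $F_t$ as a sum of terms $\alpha_{k_1}\cdots\alpha_{k_j}X_{t-k_1-\dots-k_j}$. There is one term for each backward path that passes through missing rounds and stops at an observed one. A path cannot jump over $p$ consecutive observations, so $k_1+\dots+k_j\le d$. There are fewer than $2^d$ such sequences. Each monomial is bounded by $1$ and is $d$-Lipschitz in the $\ell_\infty$ norm. This proves all claims but the last.

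If $\|\alpha\|_1\le1$, induction gives $|F_t(\alpha)|,|Z_t(\alpha)|\le1$. If the last $p$ completed values under $\alpha$ and $\alpha'$ differ by at most $e$, the next forecasts differ by at most $(1+s)e+s$. The difference is zero on $p$ consecutive observations. It is therefore always at most $(1+s)^d-1\le2ds$. ∎

### F.2 Proof of Lemma 2

The impulse response of the base predictor is $\psi_j=r^j\sin((j+1)\varphi)/\sin\varphi$.

(a) The completed values on $\mathsf A$ are $\psi_1z,\psi_2z,\psi_3z,0,a_2\psi_3z$. Since $\sin4\varphi=-1$, the last one is $gz$. The loss and energy of one copy are at most a constant times its squared final state. Summing a geometric series proves the claim.

(b) Let $w$ be a positive multiple of $16$ with $r^w\le\varepsilon$. Then $\psi_{w-1}=0$ and $\psi_w=r^w$. Let $m$ be the least integer with $G:=r^{w+4}g^m\ge4$, and define

$$
\mathsf V_y=(y,\underbrace{*,\dots,*}_{w-1},u_y,*,0,*)\,\mathsf A^m,\qquad u_y=-a_2r^w\varepsilon y/a_1 .
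$$

Write $z_i$ for the completed value at position $i$. For $1\le i\le w$,

$$z_i=\psi_iz+\psi_{i-1}(y-a_1z).$$

Hence $z_w=r^wz$, $z_{w+2}=a_2r^w(z-\varepsilon y)$ and $z_{w+4}=r^{w+4}(z-\varepsilon y)$. The final state is $G(z-\varepsilon y)$, which has magnitude at most $5\varepsilon/2$.

Since $yz\in[\varepsilon/2,3\varepsilon/2]$, the loss on the first symbol is

$$(y-a_1z)^2\le1-\tfrac34\varepsilon+\tfrac94\varepsilon^2.$$

The values $z_{w-1},\dots,z_{w+4}$ are $O(r^w)$, so positions $w+1$ and $w+3$ cost $O(\varepsilon^2)$. By (a), so does $\mathsf A^m$. The energy is bounded by an absolute constant because $\sum_j\psi_j^2<\infty$. ∎

### F.3 Proof of Lemma 3

(a) Write $\Phi=\Phi_0-\Theta$, where $\Phi_0(x)=1-a_1x^2-a_2x^4$ and $\Theta$ contains the odd lags. The norm $\|f\|=\sum_j|f_j|\,1.001^{j/P}$ on power series is submultiplicative. We have

$$\|1/\Phi_0\|\le\frac1{(1-0.991)\sin\varphi}\le121,\qquad\|\Theta\|\le0.001001.$$

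The Neumann series gives $\|1/\Phi\|\le140$, which also implies stability. The residuals are $\Phi*Z$, and the coefficients of $\Phi$ have $\ell_1$ norm at most $3$. Young's inequality gives the bound on $L_t$.

(b) At time $t_0+2i$ with $i\ge1$, the odd lags reach only times after $t_0-P$ whose parity differs from that of $t_0$. All completed values at those times vanish. Lags $2$ and $4$ therefore reproduce the base recursion from $(Z_{t_0-2},Z_{t_0})=(0,z)$.

At an inserted zero, lags $2$ and $4$ reach only zeros. The forecast there is the convolution of $\Theta$ with the values $Z_{t_0+2i}$, $i\ge0$. Young's inequality bounds the sum of the squared forecasts as claimed. ∎

### F.4 Proof of Lemma 4

We use three standard facts (Collins 1975, Basu et al. 2006).

1. For a fixed number of variables, the realizable sign patterns of a finite family of rational polynomials can be listed in polynomial time.
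2. For a fixed total number of variables, a first-order formula over the reals can be converted to an equivalent quantifier-free formula in polynomial time.
3. (Thom's lemma.) If a finite family of univariate real polynomials is closed under differentiation, each sign pattern defines an empty set, a point or an open interval.

We argue by induction on $p$. For $p=0$, the volume is the truth value of the formula. For $p\ge1$, close the family of defining polynomials under differentiation in the last variable. Then $S$ is a disjoint union of $M$ sign-pattern sets $S_\sigma$, where $M$ is polynomially bounded. If $M=0$, return zero. Otherwise, for $\ell>0$, define

$$
E_{\sigma,\ell}=\{x\in\mathbb R^{p-1}:\exists u\ \ (x,u)\in S_\sigma\text{ and }(x,u+\ell)\in S_\sigma\},\qquad f_\sigma(\ell)=\operatorname{vol}(E_{\sigma,\ell}).
$$

By Thom's lemma, $x\in E_{\sigma,\ell}$ exactly when the fiber of $S_\sigma$ over $x$ is longer than $\ell$. Hence $f_\sigma$ is nonincreasing, is at most $2^{p-1}$, and satisfies

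$$\operatorname{vol}(S_\sigma)=\int_0^2f_\sigma(\ell)\,d\ell.$$

Put $\delta'=1/\lceil2/\delta\rceil$, $\tau'=\tau/(2^{p+1}M)$ and $\ell_j=2(1+\delta')^{-j}$. Let $J$ be the least index with $\ell_J\le\tau'$. Monotonicity and the identity $\ell_{j-1}-\ell_j=(1+\delta')(\ell_j-\ell_{j+1})$ give

$$
\frac{\operatorname{vol}(S_\sigma)-2^{p-1}\tau'}{1+\delta'}\le\sum_{j=1}^J(\ell_j-\ell_{j+1})f_\sigma(\ell_j)\le\operatorname{vol}(S_\sigma).
$$

Eliminate the quantifier from each $E_{\sigma,\ell_j}$, and estimate its volume recursively with parameters $(\delta',\tau')$. The resulting sum lies between $(1-2\delta')\operatorname{vol}(S_\sigma)-(2^{p-1}+2)\tau'$ and $\operatorname{vol}(S_\sigma)$. Summing over $\sigma$ gives the required accuracy.

Each call makes polynomially many recursive calls on inputs of polynomial length, and the recursion has fixed depth $p$. The running time is therefore polynomial. ∎

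### F.5 Proof of Lemma 5

**Step 1: Normalization.** Write $L=L_{t-1}$. Its minimum over $[-1,1]^p$ lies in $[0,T]$, because $L(0)\le T$. By binary search and quantifier elimination, compute the integer part $L_*$ of this minimum. Put $H=pD+\lceil\log T\rceil+2$ and

$$\omega(\alpha)=\exp\big(-\min\{\eta(L(\alpha)-L_*),\,H\}\big).$$

Some grid point has weight at least $e^{-1}$, and truncation at $H$ adds total weight at most $2^{pD}e^{-H}$. The distribution proportional to $\omega$ on $\mathcal G$ is thus within total variation $1/(2T)$ of $\mu_t$.

**Step 2: Integrals over boxes.** Bisect the coordinates in turn to obtain a binary tree of boxes of depth $pD$, whose leaves are the grid cubes. For a box $Q$ in this tree, let $I(Q)=\int_Q\omega$. Note that $I(Q)\ge h^pe^{-H}$.

Partition $Q$ by the value of $-\log\omega$, rounded down to a multiple of $1/(4pD)$. This gives $O(pDH)$ sets described by polynomial inequalities. Apply Lemma 4 to each, with $\delta=1/(8pD)$ and $\log(1/\tau)=C(pD+H)$. By the lower bound on $I(Q)$, we obtain a rational $\widehat I(Q)$ within a factor $e^{\pm1/(pD)}$ of $I(Q)$. The time is $\mathrm{poly}(d,\log T)$.

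**Step 3: Descent and rejection.** Starting at the root $Q_0$, choose each child with probability proportional to its value of $\widehat I$. The probability $\pi(Q)$ of reaching a leaf $Q$ can be computed along its path, and it is within a factor $e^{\pm2}$ of $I(Q)/I(Q_0)$. If $\alpha_Q$ is the grid point of this leaf, then $I(Q)$ is within a factor $e^{\pm1}$ of $h^p\omega(\alpha_Q)$. Accept $\alpha_Q$ with probability

$$
\frac{h^p\,\omega(\alpha_Q)}{e^4\,\widehat I(Q_0)\,\pi(Q)}\in[e^{-8},1].
$$

An accepted point has probability exactly proportional to $\omega$. Stop after $O(\log T)$ trials, returning an arbitrary grid point if all of them fail, and implement each coin with $O(\log(pDT))$ bits. These two changes add at most $1/(2T)$ in total variation. ∎

## References

Anava, O., Hazan, E., Mannor, S. and Shamir, O. (2013). Online learning for time series prediction. *COLT*, 172–184.

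Anava, O., Hazan, E. and Zeevi, A. (2015). Online time series prediction with missing data. *ICML*, 2191–2199.

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37.

Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Chen, X., Shu, W. and Zhou, Z. (2025). Algorithms for sparse LPN and LSPN against low-noise. *COLT*.

Collins, G. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Automata Theory and Formal Languages*, LNCS 33.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). From average case complexity to improper learning complexity. *STOC*.

Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* 43.

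Jones, R. (1980). Maximum likelihood fitting of ARMA models to time series with missing observations. *Technometrics* 22.

Koiran, P. (1995). Approximating the volume of definable sets. *FOCS*.

Lairez, P., Mezzarobba, M. and Safey El Din, M. (2019). Computing the volume of compact semi-algebraic sets. *ISSAC*.

Li, T.-Y. and Yorke, J. (1975). Period three implies chaos. *American Mathematical Monthly* 82.

Liberzon, D. (2003). *Switching in Systems and Control*. Birkhäuser.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30.

Rostamizadeh, A., Agarwal, A. and Bartlett, P. (2011). Online and batch learning algorithms for data with missing features. arXiv:1104.0729.

Singer, A., Kozat, S. and Feder, M. (2002). Universal linear least squares prediction: Upper and lower bounds. *IEEE Transactions on Information Theory* 48.

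Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62.

van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2022). A regret-variance trade-off in online learning. *NeurIPS*.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.

Wallin, R. and Isaksson, A. (2002). Multiple optima in identification of ARX models subject to missing data. *EURASIP Journal on Advances in Signal Processing*, 30–37.
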